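# A Short Proof of the Step Length Bound for the Long-Step Method in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible long-step path-following method for second-order cone programming (SOCP) is considered on the homogeneous model, with the Nesterov–Todd direction and the determinant neighborhood $N(\gamma)$. An elementary proof is given of the step length theorem of Kuo and Mittelmann. After one coordinate is appended to each cone, the vector to be tested is a convex combination of two points of a quadratic cone. No eigenvalues, matrix norms or comparisons with a solution are needed. For $k$ cones, $0<\gamma<1$ and centering parameter $0<\sigma\le1$, every step of length at most $\sigma(1-\gamma)\gamma^2/(k+1)$ from a point of $N(\gamma)$ remains in $N(\gamma)$.

**Keywords:** interior point method, second-order cone programming, long-step method, homogeneous model

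## 1. Introduction and definitions

A long-step interior point method moves along a Newton direction as far as a wide neighborhood of the central path allows. Its analysis therefore depends on a lower bound for the step length that is uniform over the iterations. Kuo and Mittelmann [4] gave such a bound for SOCP in the framework of Andersen, Roos, and Terlaky [1]. Their Lemma 2.3 asserts that the scaled directions have norm at most $C_2\sqrt\mu$ for some constant $C_2$. Their main result, Lemma 2.5 with formula (2.7), is that all steps up to

$$\bar\alpha=\min\Big\{1,\ \frac{\sigma(1-\gamma)}{2C_2^2}\Big\} \tag{1.1}$$

stay in the neighborhood. Following the infeasible analysis in [10], they compare the iterates with a solution, bound the iterates, and then bound the scaling matrices. The last step is written out only for the scalar pair $(\tau,\kappa)$, and not for the quadratic cones.

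The closest complete analyses known to us are those of Tsuchiya [9] for SOCP and of Schmieta and Alizadeh [8] for symmetric cones. Rangarajan [7] treats infeasible iterates, and Yamashita and Yang [12] recently treated the homogeneous semidefinite model. These works use a different neighborhood, defined by the smallest eigenvalue of a scaled product of $x$ and $s$. They rely on spectral theory and on a comparison of that eigenvalue with the smallest eigenvalue of the Jordan product.

We prove both assertions of [4], for all cone blocks, using only the Cauchy–Schwarz and triangle inequalities and direct expansion. The plan of expanding the complementarity product along the step is the classical one [8–10]. The orthogonality in Lemma 2.2 is known from [11] and [1], and the determinant inequality behind Lemma 2.3 can be found in [2, 6]. Both are proved again here. Our contribution is to combine them with the standard conic representation of $\sqrt{\det}$, which reduces the step length theorem to the single identity (2.5).

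The rest of this section fixes the notation. Section 2 contains the whole proof. Section 3, which the proof does not need, examines the explicit value proposed for $C_2$ in [4]. A summary follows in Section 4.

The problem is

$$\text{(SOCP)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K=K_{n_1}\times\cdots\times K_{n_k},$$

where $A\in\mathbf R^{m\times n}$ has full row rank and the factors of $K$ are defined as follows. All norms are Euclidean.

**Definition 1.1.** Write $u\in\mathbf R^d$ as $(u_1,u')$. Let $e$ be the first unit vector and $Q=\operatorname{diag}(1,-1,\dots,-1)$. Set

$$K_d=\{u\mid u_1\ge\|u'\|\},\qquad \det u=u^TQu=u_1^2-\|u'\|^2,\qquad u\circ w=(u^Tw,\ u_1w'+w_1u').$$

The case $d=1$ is $\mathbf R_+$. Rotated quadratic cones are covered as well. Let $T$ be the symmetric orthogonal map that replaces the first two entries of each rotated block by $(u_1\pm u_2)/\sqrt2$. Substituting $Tx,Ts,Tc,AT$ for $x,s,c,A$, and conjugating the scaling matrices by $T$, turns the method of [4] into the one described below.

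We will use that $u\circ w$ determines $w$ when $\det u>0$. Indeed, $u\circ w=0$ gives $w'=-w_1u'/u_1$, and then $0=u^Tw=w_1\det u/u_1$, so $w=0$.

The homogeneous model has the variables $\phi=(x,\tau,y,s,\kappa)$. As in [3], we regard $\tau$ and $\kappa$ as one more block, so that $\chi=(x,\tau)$ and $\varsigma=(s,\kappa)$ lie in $\bar K=K\times K_1$ and have blocks $\chi^i,\varsigma^i$, $i=1:k+1$. The residual and the duality measure are

$$r(\phi)=(Ax-b\tau,\ \ A^Ty+s-c\tau,\ \ b^Ty-c^Tx-\kappa),\qquad \mu=\frac{\chi^T\varsigma}{k+1}.$$

For any $\phi$, whether or not it satisfies the cone constraints,

$$r(\phi)=0\quad\Longrightarrow\quad \chi^T\varsigma=x^T(c\tau-A^Ty)+\tau(b^Ty-c^Tx)=y^T(b\tau-Ax)=0. \tag{1.2}$$

**Definition 1.2.** For $0<\gamma<1$,

$$N(\gamma)=\Big\{\phi\ \Big|\ \chi,\varsigma\in\operatorname{int}\bar K,\ \ \sqrt{\det\chi^i\,\det\varsigma^i}\ge\gamma\mu,\ \ i=1:k+1\Big\}.$$

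For $i=k+1$ the inequality reads $\tau\kappa\ge\gamma\mu$.

**Definition 1.3.** The Nesterov–Todd (NT) scaling at $\chi,\varsigma\in\operatorname{int}\bar K$ is the block diagonal matrix $G$ with blocks $\theta_iW^i$, where $\theta_i>0$, $W^i$ is symmetric positive definite, $W^iQW^i=Q$, and

$$G\chi=G^{-1}\varsigma=:v.$$

This matrix exists at every interior pair [1, 5, 9] and is part of the specification of the method. It is called $D^{-1}$ in [4]. The definition shows that, for arbitrary vectors $\xi$ and $\zeta$,

$$(G\xi)^T(G^{-1}\zeta)=\xi^T\zeta,\qquad \det(G\xi)^i\,\det(G^{-1}\zeta)^i=\det\xi^i\,\det\zeta^i. \tag{1.3}$$

Since also $\det v^i=\theta_i^2\det\chi^i>0$, every $\phi\in N(\gamma)$ satisfies

$$\|v\|^2=(k+1)\mu,\qquad \det v^i\ge\gamma\mu. \tag{1.4}$$

Put $p=G\triangle\chi$ and $q=G^{-1}\triangle\varsigma$. The NT direction $\triangle\phi$ with centering parameter $\sigma$ solves

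$$r(\triangle\phi)=(\sigma-1)\,r(\phi),\qquad v^i\circ(p^i+q^i)=\sigma\mu e-v^i\circ v^i,\quad i=1:k+1. \tag{1.5}$$

This is system (1.6) of [4]. It is square and nonsingular. With zero right-hand side it gives $p+q=0$, and $p^Tq=0$ by (1.2). Hence $p=q=0$ and $A^T\triangle y=0$, so $\triangle y=0$.

## 2. Step length for the long-step method

The method under study is the following.

**Algorithm 2.1.** *Given $0<\gamma<1$ and $\phi^{(0)}\in N(\gamma)$, repeat for $j=0,1,\dots$:*

1. *Choose $\sigma\in(0,1]$ and solve (1.5) at $\phi=\phi^{(j)}$.*
2. *Take the largest $\alpha\in[0,1]$ with $\phi+\alpha\triangle\phi\in N(\gamma)$.*
3. *Set $\phi^{(j+1)}=\phi+\alpha\triangle\phi$.*

The start used in [4] has $\chi^i=\varsigma^i=\delta e$ for all $i$, with $\delta>0$, and lies in $N(\gamma)$. The value $\sigma=0$ is omitted because (1.1) is then zero.

Fix $\phi\in N(\gamma)$ and $\sigma\in(0,1]$, and let $\mu(\alpha)$ be the duality measure of $\phi+\alpha\triangle\phi$. The first lemma provides the constant $C_2$.

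**Lemma 2.2.** *The solution of (1.5) satisfies*

$$\mu(\alpha)=(1-\alpha)\mu+\alpha\sigma\mu\qquad\text{and}\qquad \|p\|^2+\|q\|^2\le\frac{(k+1)\mu}{\gamma^2}. \tag{2.1}$$

**Proof:** Adding the first components of the block equations in (1.5) gives $v^T(p+q)=(\sigma-1)\|v\|^2$. The vector $\triangle\phi+(1-\sigma)\phi$ has zero residual, so by (1.2) and (1.3),

$$0=\big(p+(1-\sigma)v\big)^T\big(q+(1-\sigma)v\big)=p^Tq.$$

Expanding $(k+1)\mu(\alpha)=(v+\alpha p)^T(v+\alpha q)$ now gives the first claim.

Because $v^i\circ Qv^i=(\det v^i)e$, the block equations say that $p^i+q^i=\sigma\mu\,Qv^i/\det v^i-v^i$. Therefore

$$\|p^i+q^i\|^2=\Big(\frac{\sigma\mu}{\det v^i}\Big)^2\|v^i\|^2-2\sigma\mu+\|v^i\|^2. \tag{2.2}$$

Sum over $i$ and use $p^Tq=0$ and (1.4). This bounds $\|p\|^2+\|q\|^2$ by $(k+1)\mu$ times

$$\sigma^2\gamma^{-2}-2\sigma+1=(1-\sigma)^2+\sigma^2(\gamma^{-2}-1)\le\gamma^{-2}.\qquad\square$$

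The second lemma replaces the neighborhood inequality by membership in a cone of one more dimension.

**Lemma 2.3.** *Let $u,w\in\mathbf R^d$ and $t\in\mathbf R$. If $(u\circ w,\,t)\in K_{d+1}$, then $\det u\,\det w\ge t^2$. For $u=w$ the converse also holds.*

**Proof:** A vector $(z,t)$ lies in $K_{d+1}$ exactly when $z_1\ge0$ and $\det z\ge t^2$. Multiplying out gives

$$\det u\,\det w-\det(u\circ w)=\|u'\|^2\|w'\|^2-(u'^Tw')^2\ge0.$$

For $u=w$ this difference is zero and $(u\circ u)_1=\|u\|^2\ge0$. $\square$

We can now prove the main result.

**Theorem 2.4.** *Let $0<\gamma<1$, $0<\sigma\le1$ and $\phi\in N(\gamma)$, and let $\triangle\phi$ solve (1.5). Then $\phi+\alpha\triangle\phi\in N(\gamma)$ for every $\alpha\in[0,1]$ such that*

$$2\alpha\,\|p\|\,\|q\|\le\sigma(1-\gamma)\mu. \tag{2.3}$$

*In particular, this holds for all $\alpha\in[0,\bar\alpha]$, where $\bar\alpha$ is given by (1.1) and $C_2>0$ is any constant with $\|p\|,\|q\|\le C_2\sqrt\mu$. One such constant is $\sqrt{k+1}/\gamma$. It also holds for*

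$$0\le\alpha\le\frac{\sigma(1-\gamma)\gamma^2}{k+1}. \tag{2.4}$$

**Proof:** Fix a block $i$, of dimension $d$, and put $z=p^i\circ q^i$. By (1.5) and (2.1),

$$\Big((v^i+\alpha p^i)\circ(v^i+\alpha q^i),\ \gamma\mu(\alpha)\Big)=(1-\alpha)\Big(v^i\circ v^i,\ \gamma\mu\Big)+\alpha\Big(\sigma\mu e+\alpha z,\ \gamma\sigma\mu\Big). \tag{2.5}$$

Both vectors on the right belong to $K_{d+1}$. For the first, this follows from (1.4) and Lemma 2.3. For the second, let $\rho=\|p\|\,\|q\|$. The Cauchy–Schwarz inequality gives $|z_1|\le\rho$ and

$$\|z'\|\le|p^i_1|\,\|(q^i)'\|+\|(p^i)'\|\,|q^i_1|\le\rho.$$

Hence, by (2.3),

$$\|(\alpha z',\gamma\sigma\mu)\|\le\alpha\rho+\gamma\sigma\mu\le\sigma\mu-\alpha\rho\le\sigma\mu+\alpha z_1.$$

Since $K_{d+1}$ is convex, it contains the left side of (2.5). Lemma 2.3 and (1.3) yield

$$\det(\chi^i+\alpha\triangle\chi^i)\,\det(\varsigma^i+\alpha\triangle\varsigma^i)\ge\big(\gamma\mu(\alpha)\big)^2>0.$$

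The same is true for every smaller step. As $\det$ vanishes on the boundary of $K_d$, neither segment reaches that boundary, and so both stay in the interior. Thus $\phi+\alpha\triangle\phi\in N(\gamma)$.

The remaining claims follow from $\|p\|\,\|q\|\le C_2^2\mu$, from $2\|p\|\,\|q\|\le\|p\|^2+\|q\|^2$, and from (2.1). $\square$

This proves Lemmas 2.3 and 2.5 of [4] at every point of $N(\gamma)$, with no condition relating the starting point to a solution. An iteration bound follows at once.

**Corollary 2.5.** *Run Algorithm 2.1 with a fixed $\sigma\in(0,1)$, and let $0<\varepsilon<1$. Then $\mu^{(j)}\le\varepsilon\mu^{(0)}$ and $\|r(\phi^{(j)})\|\le\varepsilon\|r(\phi^{(0)})\|$ whenever*

$$j\ge\frac{(k+1)\log\varepsilon^{-1}}{\sigma(1-\sigma)(1-\gamma)\gamma^2}.$$

**Proof:** Since $\mu(\alpha)\ge\sigma\mu>0$, the admissible steps form a closed set, so a largest one exists. It is at least the bound in (2.4). By (1.5) and (2.1), a step of length $\alpha$ multiplies both $r$ and $\mu$ by $1-\alpha(1-\sigma)\le\exp(-\alpha(1-\sigma))$. $\square$

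## 3. Size of the constant

The statement of Lemma 2.3 in [4] leaves $C_2$ unspecified, but its proof ends with the expression

$$\tilde C=\frac1{\sqrt\gamma}\Big(k+1+8(k+n+2)\Big(\sum_{i=1}^k\sqrt{n_i}+1\Big)(n+1)\frac M\delta\Big).$$

Here $M=\max\{\|\chi^{(0)}-\chi^*\|,\|\varsigma^{(0)}-\varsigma^*\|\}$, the starting point has all blocks equal to $\delta e$, and $\phi^*$ is a solution of the homogeneous model. We first show that (2.4) covers this value too, unless $\gamma$ is extremely small. The range obtained includes all values of $\gamma$ in the experiments of [4].

**Lemma 3.1.** *If $2^{-14}\le\gamma<1$, the bound in (2.4) is at least the number (1.1) with $C_2=\tilde C$.*

**Proof:** We have $\chi^{(0)}=\varsigma^{(0)}$, and $\chi^{*T}\varsigma^*=0$ by (1.2). Hence

$$2M^2\ge\|\chi^{(0)}-\chi^*\|^2+\|\chi^{(0)}-\varsigma^*\|^2=\|\chi^{(0)}\|^2+\|\chi^{(0)}-\chi^*-\varsigma^*\|^2\ge(k+1)\delta^2.$$

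Since $k,n\ge1$, we have $\tilde C\ge2^7M/(\delta\sqrt\gamma)$. Therefore $2\tilde C^2\ge2^{14}(k+1)/\gamma\ge(k+1)/\gamma^2$. $\square$

For $\gamma<2^{-14}$ we make no claim about (1.1) with $\tilde C$ in place of $C_2$. In fact, $\tilde C$ does not in general bound the scaled directions when $\gamma$ is small, as the following example shows.

**Example 1.** Take $K=K_2$, $A=(1\ \ 2)$, $b=0$, $c=0$, $\delta=1$ and $\sigma=1/10$. With $t=9\alpha/10$, the first step of Algorithm 2.1 runs along

$$x=\Big(1-\frac t5,\ -\frac{2t}5\Big),\qquad s=\Big(1-\frac{4t}5,\ \frac{2t}5\Big),\qquad x^Ts=\tau\kappa=\mu=1-t.$$

The vector $s$ leaves the cone at $t=5/6<9/10$, so the full step is not admissible. The inequality for $\tau\kappa$ is strict. The step therefore ends where the inequality for the first block is tight, and the new iterate has $\det v^1=\gamma\mu$ and $\|v^1\|^2=\mu$.

By (2.2), the next direction satisfies $\|p\|^2+\|q\|^2\ge\mu/(100\gamma^2)$. Every valid constant thus has $C_2\ge1/(15\gamma)$, whereas $\tilde C=O(\gamma^{-1/2})$ as $\gamma\to0$.

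So the order $1/\gamma$ given by Lemma 2.2 is the correct one. The discrepancy comes from the estimate $\|(\bar S^i)^{-1}\|\le(\gamma\mu)^{-1/2}$ in [4]. That estimate needs a lower bound on $v^i_1-\|(v^i)'\|$, while the inequality defining $N(\gamma)$ bounds its product with $v^i_1+\|(v^i)'\|$.

## 4. Conclusion

The step length theorem for the long-step NT method on the homogeneous SOCP model follows from one norm computation and one convex combination. Skew-symmetry makes the scaled directions orthogonal, and the determinant neighborhood bounds their size directly, so no bounds on the iterates or the scaling matrices are required. Appending $\gamma\mu$ as an extra coordinate lets convexity take the place of the eigenvalue arguments, and treats linear, quadratic and rotated cones together. For fixed $\gamma,\sigma\in(0,1)$, the method reduces the duality measure and the residuals by a factor $\varepsilon$ in $O(k\log\varepsilon^{-1})$ iterations, the order Tsuchiya [9] obtained for the feasible method.

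## References

1. E.D. Andersen, C. Roos, and T. Terlaky, "On implementing a primal-dual interior-point method for conic quadratic optimization," Mathematical Programming Ser. B, vol. 95, pp. 249–277, 2003.
2. J.-S. Chen, "The convex and monotone functions associated with second-order cone," Optimization, vol. 55, pp. 363–385, 2006.
3. Y. Chen, G. Yang, L. Wang, Q. Gan, and H. Chen, "Iteration complexity of an infeasible interior point methods for seconder-order cone programming and its warmstarting," arXiv:2205.03570, 2022.
4. Y.-J. Kuo and H.D. Mittelmann, "Interior point methods for second-order cone programming and OR applications," Computational Optimization and Applications, vol. 28, pp. 255–285, 2004.
5. Y. Nesterov and M.J. Todd, "Self-scaled barriers and interior-point methods for convex programming," Mathematics of Operations Research, vol. 22, pp. 1–42, 1997.
6. J. Peng, C. Roos, and T. Terlaky, "Primal-dual interior-point methods for second-order conic optimization based on self-regular proximities," SIAM Journal on Optimization, vol. 13, pp. 179–203, 2002.
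7. B.K. Rangarajan, "Polynomial convergence of infeasible-interior-point methods over symmetric cones," SIAM Journal on Optimization, vol. 16, pp. 1211–1229, 2006.
8. S.H. Schmieta and F. Alizadeh, "Extension of primal-dual interior point algorithms to symmetric cones," Mathematical Programming, vol. 96, pp. 409–438, 2003.
9. T. Tsuchiya, "A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming," Optimization Methods and Software, vols. 11/12, pp. 141–182, 1999.
10. S.J. Wright, Primal-Dual Interior-Point Methods, SIAM, Philadelphia, PA, 1997.
11. X. Xu, P.-F. Hung, and Y. Ye, "A simplified homogeneous and self-dual linear programming algorithm and its implementation," Annals of Operations Research, vol. 62, pp. 151–171, 1996.
12. M. Yamashita and Y. Yang, "A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding," arXiv:2609.34275, 2026.
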